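\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Width of Hamiltonian Realizations of Convex Legendre Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symplectic reservoir is designed to carry the Legendre relation $p=d\psi(q)$ from one time step to the next. Fong, Tanaka and Aihara characterized the symplectomorphisms that do so for arbitrary smooth potentials, and realized them by Legendre preserving Hamiltonian flows on the same phase space. The potentials of information geometry, however, are strictly convex. We ask how much of this realization principle survives when convexity must be preserved as well.

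Let $N_*(n)$ be the least number of degrees of freedom with which convexity preserving Hamiltonian flows approximate every convexity preserving symplectomorphism of $T^*\R^n$. We prove
\[
2n-\sqrt{2n-1}\le N_*(n)\le 2n,\qquad N_*(1)=1.
\]
Thus the principle holds if and only if $n=1$, and asymptotically the phase space must be doubled.

The lower bound comes from a real-analytic map generated by a convex network with $2n$ neurons. No narrower flow, of any duration, can approximate this map on a certain set of $4n+1$ points. For $n=1$ we construct the flow by solving a quasilinear elliptic equation.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Information Geometry, Symplectic Geometry, Convex Duality, Hamiltonian Mechanics, Reservoir Computing

\section{Introduction}

A structure-preserving architecture is usually derived in two steps. One identifies the maps that preserve an invariant, and then generates them by flows that preserve the invariant at every instant. The second step raises a question of expressivity, since the flows may reach fewer maps than the invariant allows.

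Fong, Tanaka and Aihara \cite{FTA25} carried out both steps for the Legendre graphs
\[
L_\psi=\{(q,p):p=d\psi(q)\}.
\]
They proved that a symplectomorphism preserves the family of all such graphs exactly when it equals $\tau_{d\chi}\circ f^\sharp$, the cotangent lift of a diffeomorphism $f$ followed by the fibre translation by $d\chi$. They generated this normal form by Hamiltonians that are affine in the momentum. Over $\R^n$, with time-dependent Hamiltonians and up to a reflection, this reaches every map of the class without enlarging the phase space.

The statistical models that motivate the theory have strictly convex potentials \cite[Definition 2.1]{FTA25}. Convexity makes $p$ a coordinate system dual to $q$, and makes the Hessian of $\psi$ a Fisher metric. The geometric results of \cite{FTA25} set this requirement aside (see Remark 3.3 there). When it is restored, the normal form survives only for affine $f$ and convex $\chi$, while many other maps become admissible. The admissible Hamiltonians are then those that are concave in $q$ and convex in $p$.

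To realize a convexity preserving map $F$ of $T^*\R^n$, we allow hidden degrees of freedom that start at zero and return to zero:
\[
z\ \xrightarrow{\ \text{padding}\ }\
\boxed{\ (z,0)\ \xrightarrow{\ \text{convexity preserving flow on }T^*\R^N\ }\ (F(z),0)\ }
\ \xrightarrow{\ \text{readout}\ }\ F(z).
\]
The boxed arrow needs to hold only approximately, on a compact set. We call $N$ the \textbf{width}. Our question is:

\begin{center}
\textit{How wide must a Hamiltonian system be to express every update\\ that preserves convex Legendre duality?}
\end{center}

Writing $N_*(n)$ for the least sufficient width, we show that
\begin{equation}\label{eq:main}
2n-\sqrt{2n-1}\ \le\ N_*(n)\ \le\ 2n,\qquad N_*(1)=1.
\end{equation}
The left side exceeds $n$ for every $n\ge2$. Hence the realization principle of \cite{FTA25} extends to convex potentials in one degree of freedom and in no other case, and $N_*(n)/n\to2$. The lower bound does not depend on how the Hamiltonian is parametrized, on its size, or on the running time. For $n\ge2$ we do not determine the exact value of $N_*(n)$ within the range \eqref{eq:main}.

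\subsection{Related Work}

The linear theory is classical. The linear symplectic maps that preserve the cone $\langle q,p\rangle\ge0$ are the monotone maps of Wojtkowski \cite{Woj85,LW95}, and they govern the Riccati recursion of the Kalman filter \cite{Bou93}. Each is a product of a linear cotangent lift and two convex shears, so linear maps need no hidden coordinates. Concave-convex Hamiltonians and their propagation of convexity were studied by Rockafellar and Wolenski \cite{Roc70b,RW00}; see \cite{BM24} for their interaction with canonical transformations. Sections~\ref{sec:graphs} and~\ref{sec:maps} adapt these ideas and Minty's parametrization \cite{Min62}, and we regard them as preparation. Whether a semigroup of transformations is generated by its infinitesimal elements is a type of question that goes back to Loewner \cite{Loe64}. We know of no earlier answer for the nonlinear semigroup considered here.

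The closest analogue of our bounds lies in discrete geometry. Alexander's leapfrog lemma \cite{Ale85} turns any expansion of a point configuration in Euclidean $d$-space into a continuous expansion in dimension $2d$. Belk and Connelly \cite{BC07} and Cheng, Tan and Zheng \cite{CTZ11} showed that $2d$ is optimal for $d\ge2$. We borrow their strategy of freezing most pairwise quantities by monotonicity. In our setting the quadratic form is indefinite, so the Euclidean rigidity arguments are unavailable, and the example must be a global symplectomorphism. The closest analogue of our planar result is Moser's theorem \cite{Mos86} that a monotone twist map is generated by a Hamiltonian convex in $p$. Here concavity in $q$ must hold at the same time.

In machine learning, networks of unconstrained shears approximate symplectic maps without extra coordinates \cite{JZZ20}, and doubling the dimension lets neural ODEs approximate arbitrary homeomorphisms \cite{ZGUA20}. Architectures for convex-concave functions were proposed in \cite{War26}. Our lower bound applies whenever such an architecture is used as the Hamiltonian of a reservoir.

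\subsection{Contributions}

We first describe the maps, then bound the width from both sides, and finally settle the planar case.

\begin{itemize}
\item In Sections~\ref{sec:graphs} and~\ref{sec:maps}, we characterize the convexity preserving symplectomorphisms as those that never decrease Bregman divergences.
\item In Section~\ref{sec:upper}, we realize all of them in width $2n$.
\item In Section~\ref{sec:lower}, we construct one that cannot be realized in any width below $2n-\sqrt{2n-1}$. The proof also excludes arbitrarily long compositions of small discrete updates.
\item In Section~\ref{sec:plane}, we prove that no hidden coordinate is needed when $n=1$. We also show that compositions of convex shears are not dense in the class, for any $n$.
\end{itemize}

All symplectomorphisms and Hamiltonians are smooth. We write $z=(q,p)$, $F(z)=(Q,P)$ and $F(z')=(Q',P')$. For a vector $v=(\xi,\eta)$ we set $\Lambda(v)=\langle\xi,\eta\rangle$.

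\section{Convex Legendre graphs as positive Lagrangian submanifolds}\label{sec:graphs}

This section fixes the invariant and shows that it can be recognized from tangent spaces.

\begin{definition}
Let $\psi$ be a smooth function with positive definite Hessian on a nonempty open convex set $\Xi\subset\R^m$. We call $L_\psi$ a \textbf{convex Legendre graph} if it is closed in $T^*\R^m$, that is, if $|\nabla\psi(q)|\to\infty$ whenever $q$ tends to a boundary point of $\Xi$.
\end{definition}

Such potentials are of Legendre type in the sense of \cite[\S26]{Roc70a}. They include the log-partition functions of minimal regular exponential families \cite{BN78}.

\begin{lemma}[Local to global]\label{lem:global}
Let $L\subset T^*\R^m$ be a connected Lagrangian submanifold, closed as a subset, with $\Lambda\ge0$ on its tangent spaces. Then $\langle p,dq\rangle$ has a primitive $w$ on $L$, and
\begin{equation}\label{eq:support}
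w(z)-w(z')\ge\langle p',q-q'\rangle\qquad\text{for all }z,z'\in L.
\end{equation}
If $\Lambda>0$ on all nonzero tangent vectors, then $L$ is a convex Legendre graph.
\end{lemma}

\begin{proof}
Tangent vectors of $L$ satisfy $|\xi+\eta|^2\ge|\xi|^2+|\eta|^2$. Hence $x=q+p$ is a local diffeomorphism $L\to\R^m$ that does not decrease lengths. Since $L$ is complete, $x$ is a covering map, and so a diffeomorphism.

The form $\langle q,dx\rangle$ is closed on $L$ because $L$ is Lagrangian. Thus $q=\nabla g(x)$ for a smooth $g$ on $\R^m$. With $G=\nabla^2g$, the tangent vectors are $(G\dot x,(I-G)\dot x)$, so the hypothesis says $0\preceq G\preceq I$. A convex function with $1$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes04}
\[
g(x')-g(x)-\langle q,x'-x\rangle-\tfrac12|q-q'|^2\ge0.
\]
Set $w=\langle q,x\rangle-g(x)-\frac12|q|^2$. Then $dw=\langle p,dq\rangle$, and the last inequality is \eqref{eq:support}.

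In the strict case $0\prec G\prec I$, so $\nabla g$ is a diffeomorphism onto an open set $\Xi$. The range of $\nabla g$ lies between the domain of the conjugate $g^*$ and its relative interior \cite[\S23]{Roc70a}. Being open, $\Xi$ is the interior of that domain, and is convex. Therefore $L=L_\psi$, where $\psi$ is $w$ viewed as a function of $q\in\Xi$, and $\nabla^2\psi=G^{-1}-I\succ0$.
\end{proof}

\section{Convexity preserving symplectomorphisms}\label{sec:maps}

We now describe the target maps $F$ of the main diagram, together with a quantity that can only grow when they are composed.

\begin{definition}
A symplectomorphism of $T^*\R^n$ is \textbf{convexity preserving} if it maps every convex Legendre graph onto a convex Legendre graph. These maps form a semigroup $\mathcal S_n$.
\end{definition}

For any symplectomorphism $F$, choose $w$ with $dw=\langle P,dQ\rangle-\langle p,dq\rangle$. Define the \textbf{Bregman gain} and the \textbf{symmetric gain} by
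\begin{align*}
K_F(z,z')&=w(z)-w(z')-\langle P',Q-Q'\rangle+\langle p',q-q'\rangle,\\
\Delta_F(z,z')&=K_F(z,z')+K_F(z',z)=\Lambda(F(z)-F(z'))-\Lambda(z-z').
\end{align*}
If $z,z'\in L_\psi$ and $F(L_\psi)=L_{\tilde\psi}$, then $K_F(z,z')$ is the Bregman divergence of $\tilde\psi$ at $(Q,Q')$ minus that of $\psi$ at $(q,q')$. Directly from the definition,
\begin{equation}\label{eq:cocycle}
K_{G\circ E}(z,z')=K_E(z,z')+K_G(E(z),E(z')),
\end{equation}
and the same rule holds for $\Delta$. Both gains vanish for the \textbf{affine lifts}
\[
(q,p)\mapsto(Aq+q_0,\ A^{-\top}p+p_0),\qquad A\in GL_n(\R).
\]

\begin{theorem}[Characterization by gains]\label{thm:char}
For a symplectomorphism $F$ of $T^*\R^n$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $F\in\mathcal S_n$;
\item $\Lambda(DF(z)v)\ge\Lambda(v)$ for all $z$ and $v$;
\item $K_F\ge0$;
\item $\Delta_F\ge0$.
\end{enumerate}
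\end{theorem}

\begin{proof}
\textbf{(i)$\Rightarrow$(ii).} If $\langle\xi,\eta\rangle>0$, some positive definite matrix sends $\xi$ to $\eta$. So $(\xi,\eta)$ is tangent at $z$ to the convex Legendre graph of a quadratic potential. Hence $M=DF(z)$ maps the cone $\{\Lambda>0\}$ into itself. The rest is the linear argument of \cite[\S4]{LW95}, which we recall.

Write $M=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$, so that $A^\top D-C^\top B=I$. If $A\xi=0$, then $\Lambda(M(\xi,t\xi))=-t|\xi|^2+O(t^2)$, which forces $\xi=0$. Thus $A$ is invertible, $R=CA^{-1}$ and $S=A^{-1}B$ are symmetric, and
\[
\Lambda(M(\xi,\eta))=\langle\xi,\eta\rangle+\langle S\eta,\eta\rangle+\langle R\xi',\xi'\rangle,\qquad \xi'=A(\xi+S\eta).
\]
Taking $\eta=t\xi$ with $t\downarrow0$ gives $R\succeq0$. Taking $\xi=-S\eta$ makes the left side zero, so $\langle\xi,\eta\rangle\le0$, which gives $S\succeq0$. This proves (ii).

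\textbf{(ii)$\Rightarrow$(i).} Apply the strict case of Lemma~\ref{lem:global} to $F(L_\psi)$.

\textbf{(ii)$\Rightarrow$(iii).} Apply Lemma~\ref{lem:global} to the Lagrangian submanifold
\begin{equation}\label{eq:twisted}
\{(q,Q;-p,P):(Q,P)=F(q,p)\}\subset T^*\R^{2n}.
\end{equation}
On its tangent vectors the quadratic form equals $\Lambda(DFv)-\Lambda(v)$, and \eqref{eq:support} reads $K_F\ge0$.

\textbf{(iii)$\Rightarrow$(iv)$\Rightarrow$(ii).} Symmetrize, and then let $z'\to z$ along $v$.
\end{proof}

\begin{corollary}\label{cor:ham}
\begin{enumerate}[label=(\alph*)]
\item The map $\tau_{d\chi}\circ f^\sharp$ lies in $\mathcal S_n$ if and only if $f$ is affine and $\chi$ is convex.
\item The flow $\phi_t$ of a Hamiltonian $H_t$ satisfies $\phi_t\circ\phi_s^{-1}\in\mathcal S_n$ for all $s\le t$ if and only if each $H_t$ is concave in $q$ and convex in $p$.
\end{enumerate}
\end{corollary}

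\begin{proof}
For (a), $\Lambda(DFv)-\Lambda(v)$ is the Hessian of $Q\mapsto\langle p,f^{-1}(Q)\rangle+\chi(Q)$ evaluated on $Df\,\xi$. This is nonnegative for all $p$ exactly when $f^{-1}$ is affine and $\chi$ is convex. For (b), the linearized Hamilton equations give
\begin{equation}\label{eq:rate}
\tfrac{d}{dt}\langle\xi,\eta\rangle=\langle H_{pp}\eta,\eta\rangle-\langle H_{qq}\xi,\xi\rangle.
\end{equation}
Both claims now follow from Theorem~\ref{thm:char}.
\end{proof}

We call $F$ \textbf{strict} if the inequality in (ii) is strict for $v\ne0$. By \eqref{eq:rate}, composing any $F\in\mathcal S_n$ with a short flow of $\frac12(|p|^2-|q|^2)$ makes it strict. Hence strict maps are dense in $\mathcal S_n$ for uniform convergence on compact sets.

\section{Hamiltonian realizations in doubled width}\label{sec:upper}

This section defines the boxed arrow of the main diagram and proves the upper bound. For $N\ge n$, let $\iota:T^*\R^n\to T^*\R^N$ pad both $q$ and $p$ with zeros.

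\begin{definition}
A Hamiltonian $H_t$, $t\in[0,1]$, on $T^*\R^N$ is \textbf{admissible} if it is concave in $q$, convex in $p$, and generates a global flow of diffeomorphisms. Let $\mathcal H_N\subset\mathcal S_N$ consist of all finite compositions of affine lifts and time-one maps of admissible Hamiltonians.

A symplectomorphism $F$ of $T^*\R^n$ is \textbf{realizable in width $N$} if, for every compact $\mathcal C$ and every $\delta>0$, some $E\in\mathcal H_N$ satisfies $|E\circ\iota-\iota\circ F|\le\delta$ on $\mathcal C$. We denote by $N_*(n)$ the least $N\ge n$ in which every $F\in\mathcal S_n$ is realizable.
\end{definition}

By Corollary~\ref{cor:ham}, $\mathcal H_N$ contains every state transition of a Hamiltonian reservoir that preserves convexity at each instant, whatever its input sequence. The next lemma shows that such a reservoir can write an arbitrary function into hidden positions, as long as the hidden momenta vanish. We use coordinates $(q_1,q_2;p_1,p_2)$ on $T^*\R^{2n}$.

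\begin{lemma}\label{lem:write}
Let $g:T^*\R^n\to\R^n$ be smooth. On compact subsets of $\{p_2=0\}$, the map
\[
(q_1,q_2;p_1,0)\mapsto(q_1,\ q_2+g(q_1,p_1);\ p_1,0)
\]
is a uniform limit of elements of $\mathcal H_{2n}$.
\end{lemma}

\begin{proof}
We may assume that $g$ has compact support. Let $\zeta$ be a smooth compactly supported function on $\R^n$ that equals $1$ near $0$. For a large constant $C$, the function
\[
\tilde H(q_1,p_1,y)=\zeta(y)\langle y,g(q_1,p_1)\rangle+C\left(|p_1|^2+|y|^2-|q_1|^2\right)
\]
is concave in $q_1$ and convex in $(p_1,y)$, and it has bounded Hessian. So $H=\varepsilon\tilde H(q_1,p_1,p_2/\varepsilon)$ is admissible. It does not depend on $q_2$, so $p_2$ is conserved. On $\{p_2=0\}$, Hamilton's equations are
\[
\dot q_1=2C\varepsilon p_1,\qquad \dot p_1=2C\varepsilon q_1,\qquad \dot q_2=g(q_1,p_1).
\]
Letting $\varepsilon\to0$ proves the claim.
\end{proof}

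\begin{theorem}[Upper bound]\label{thm:upper}
A symplectomorphism $F$ of $T^*\R^n$ is realizable in width $2n$ if and only if $F\in\mathcal S_n$.
\end{theorem}

\begin{proof}
\textbf{($\Rightarrow$)} The inequality $\Delta_E\ge0$ passes to the limit and gives $\Delta_F\ge0$.

\textbf{($\Leftarrow$)} We may assume that $F$ is strict. By Lemma~\ref{lem:global}, the submanifold \eqref{eq:twisted} is then a convex Legendre graph $L_W$, so $\nabla W(q,Q)=(-p,P)$. Following the compute-and-erase pattern of reversible computation \cite{Ben73}, consider
\[
(q,0;p,0)\ \mapsto\ (q,Q;p,0)\ \mapsto\ (q,Q;0,P)\ \mapsto\ (Q,q;P,0)\ \mapsto\ (Q,0;P,0).
\]
The first and last arrows have the form in Lemma~\ref{lem:write}, since $Q$ is a smooth function of $(q,p)$ and $q$ is a smooth function of $(Q,P)$. The third arrow is an affine lift. The second is $\tau_{dW}$, which is needed only over a compact subset of the domain of $W$.

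Take the supremum of the tangent affine functions of $W$ over a compact neighbourhood of that subset, and mollify it. This gives smooth convex functions $\tilde W$ on $\R^{2n}$ whose gradients converge to $\nabla W$ uniformly on the subset. Each $\tau_{d\tilde W}$ is the time-one map of the admissible Hamiltonian $-\tilde W$.

So each arrow is a uniform limit of elements of $\mathcal H_{2n}$ on the compact set where it is used. Choose the approximations from the last arrow to the first, using at each stage the continuity of the maps already chosen. Their composition approximates $\iota\circ F$ on $\iota(\mathcal C)$ as closely as desired.
\end{proof}

\section{A lower bound on the width}\label{sec:lower}

We now show that almost all of the $n$ hidden degrees of freedom are necessary. We attach to the state a $2n\times2n$ matrix of pairings between momenta and positions, whose rank is at most the width. The target is designed so that monotonicity of the gains freezes the off-diagonal entries of this matrix. Halfway through any realization, the diagonal entries alone cannot keep the rank low.

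\subsection{A matrix whose rank resists diagonal changes}

Let $\mathcal U$ be the set of pairs $(\mu,\nu)$ of real $2n\times n$ matrices such that
\begin{equation}\label{eq:minors}
\det\mu_T\,\det\nu_T>0\qquad\text{for every set $T$ of $n$ rows}.
\end{equation}
This set is open. It is nonempty, as we may take for both $\mu$ and $\nu$ the same Vandermonde matrix. Let
\[
\Sigma=\Big\{s\in[0,1]^{2n}:\ \sum_is_i=n\Big\},\qquad S=\operatorname{diag}(s).
\]
The next proof is a dimension count of the kind used for rank reduction in factor analysis \cite{Sha82}.

\begin{lemma}[Generic rank]\label{lem:generic}
For almost every $(\mu,\nu)\in\mathcal U$, the square matrix $[\mu,\nu]$ is invertible and
\[
\dim\ker\,[(I-S)\mu,\ S\nu]\le\sqrt{2n-1}\qquad\text{for every }s\in\Sigma.
\]
\end{lemma}

\begin{proof}
Invertibility fails only on a null set. Partition $\Sigma$ into finitely many relatively open faces, according to the index sets
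\[
T_0=\{i:s_i=0\},\qquad T_1=\{i:s_i=1\},\qquad T=\{i:0<s_i<1\}.
\]
Fix a nonempty face and put $m=|T|$. Since $\sum s_i=n$, both $T_0$ and $T_1$ have at most $n$ elements. By \eqref{eq:minors}, each of $\mu_{T_0}$ and $\nu_{T_1}$ has independent rows. The kernel therefore lies in
\[
X=\ker\mu_{T_0}\times\ker\nu_{T_1},\qquad\dim X=m.
\]
If $m=0$, there is nothing to prove. Otherwise the face has dimension $m-1$.

Fix the rows of $\mu$ and $\nu$ outside $T$, and fix a basis of $X$. The remaining equations form an $m\times m$ matrix, whose row $i\in T$ is the restriction to $X$ of $((1-s_i)\mu_i,\ s_i\nu_i)$. For each $s$ in the face, this matrix is a surjective linear function of $(\mu_T,\nu_T)\in\R^{2nm}$. It is therefore a submersion as a function of $(s,\mu_T,\nu_T)$.

The $m\times m$ matrices with kernel of dimension $r$ form a submanifold of codimension $r^2$. Its preimage is a submanifold of dimension $2nm+m-1-r^2$, or is empty. If $r^2>2n-1$, this dimension is less than $2nm$, so the projection of the preimage to $\R^{2nm}$ is null. The set of exceptional pairs $(\mu,\nu)$ is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.
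\end{proof}

Fix a pair as in Lemma~\ref{lem:generic}. Let $\Pi$ be the projection of $\R^{2n}$ onto the range of $\mu$ along the range of $\nu$. Since $(\Pi-S)[\mu,-\nu]=[(I-S)\mu,\ S\nu]$, we have
\begin{equation}\label{eq:rank}
\operatorname{rank}(\Pi-S)\ge2n-\sqrt{2n-1}\qquad\text{for every }s\in\Sigma.
\end{equation}

\subsection{The target map}

For $\varepsilon>0$, consider the leaky softplus function
\[
\sigma_\varepsilon(x)=\varepsilon x+\varepsilon\log\big(1+e^{x/\varepsilon^2}\big),\qquad \varepsilon\le\sigma_\varepsilon'\le\varepsilon+\varepsilon^{-1}.
\]
Apply it componentwise, and relate $(q,p)$ to $(Q,P)$ by
\begin{equation}\label{eq:target}
u=\mu q-\nu Q,\qquad v=\sigma_\varepsilon(u),\qquad p=-\mu^\top v,\qquad P=-\nu^\top v.
\end{equation}
Sign conditions such as \eqref{eq:minors} are a known route to global invertibility; see \cite{MHR19}.

\begin{lemma}\label{lem:target}
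Equation~\eqref{eq:target} defines a real-analytic bi-Lipschitz map $F_\varepsilon\in\mathcal S_n$, and
\begin{equation}\label{eq:gain}
\Delta_{F_\varepsilon}(z,z')=\langle u-u',v-v'\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Regard $p$ and $P$ as functions of $(q,Q)$, and let $\Phi=\operatorname{diag}\sigma_\varepsilon'(u)$. Then $\partial p/\partial Q=\mu^\top\Phi\nu$ and $\partial P/\partial q=-\nu^\top\Phi\mu$. By the Cauchy--Binet formula and \eqref{eq:minors},
\[
\det(\mu^\top\Phi\nu)=\sum_{|T|=n}\det\mu_T\det\nu_T\prod_{i\in T}\Phi_{ii}
\]
is bounded below by a positive constant. So the Jacobians of $(q,Q)\mapsto(q,p)$ and $(q,Q)\mapsto(Q,P)$ are bounded and have bounded inverses. By Hadamard's global inverse function theorem, both maps are bi-Lipschitz diffeomorphisms of $\R^{2n}$. They are real-analytic, and $F_\varepsilon$ is the second composed with the inverse of the first.

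We have $\langle P,dQ\rangle-\langle p,dq\rangle=\langle v,du\rangle=dW$, where $W=\sum_i\int_0^{u_i}\sigma_\varepsilon$ is a convex network with $2n$ neurons. Hence $F_\varepsilon$ is symplectic. Substituting \eqref{eq:target} into the definition of $\Delta$ gives \eqref{eq:gain}. This is nonnegative because $\sigma_\varepsilon$ is increasing, so $F_\varepsilon\in\mathcal S_n$.
\end{proof}

Since $[\mu,-\nu]$ is invertible, $u$ is a global coordinate on phase space, and $q,Q$ are linear functions of $u$ that do not depend on $\varepsilon$. Let $Z_\varepsilon$ consist of the following $4n+1$ points, where $1\le i\le2n$:
\[
\begin{array}{c|ccc}
\text{point}&z_0&a_i&b_i\\\hline
u&0&-e_i&\varepsilon e_i\\
\lim_{\varepsilon\to0}v&0&0&e_i
\end{array}
\]
The last row holds because $\sigma_\varepsilon(0)\to0$, $\sigma_\varepsilon(-1)\to0$ and $\sigma_\varepsilon(\varepsilon)\to1$. These points and their images stay bounded as $\varepsilon\to0$, and \eqref{eq:gain} gives
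\begin{equation}\label{eq:limits}
\Delta_{F_\varepsilon}(a_i,z_0)\to0,\qquad
\Delta_{F_\varepsilon}(z_0,b_l)\to0,\qquad
\Delta_{F_\varepsilon}(a_i,b_l)\to\begin{cases}1,&i=l,\\0,&i\ne l.\end{cases}
\end{equation}

\subsection{The obstruction}

We identify points of $T^*\R^n$ with their images under $\iota$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\le N<2n-\sqrt{2n-1}$. The following holds for all sufficiently small $\varepsilon>0$. Let $G_1,\dots,G_k\in\mathcal S_N$, with $k$ arbitrary, and put $E_j=G_j\circ\dots\circ G_1$ and $E_0=\mathrm{id}$. If
\begin{equation}\label{eq:fit}
|E_k(z)-F_\varepsilon(z)|\le\varepsilon\qquad\text{for all }z\in Z_\varepsilon,
\end{equation}
then $\Delta_{G_j}(E_{j-1}(z),E_{j-1}(z'))>\varepsilon$ for some $j$ and some $z,z'\in Z_\varepsilon$.

In particular, no element of $\mathcal H_N$ is within $\varepsilon$ of $F_\varepsilon$ on $Z_\varepsilon$, and $F_\varepsilon$ is not realizable in width $N$.
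\end{theorem}

\begin{proof}
Suppose that the first assertion fails along a sequence $\varepsilon\to0$. For each such $\varepsilon$, take a composition that satisfies \eqref{eq:fit} and in which all the indicated gains are at most $\varepsilon$. Below, $o(1)$ refers to this sequence and is uniform in $j$.

\emph{Step 1: a matrix of rank at most $N$.} Write $E_j(z)=(q_j(z),p_j(z))$ and $K_j=K_{E_j}$. Define the $2n\times2n$ matrix
\[
(\Gamma_j)_{li}=\big\langle p_j(b_l)-p_j(z_0),\ q_j(a_i)-q_j(z_0)\big\rangle.
\]
The vectors being paired lie in $\R^N$, so $\operatorname{rank}\Gamma_j\le N$. Expanding the definition of the Bregman gain, in which the terms involving $w$ cancel, gives
\begin{equation}\label{eq:three}
(\Gamma_j)_{li}=(\Gamma_0)_{li}-K_j(a_i,b_l)+K_j(a_i,z_0)+K_j(z_0,b_l).
\end{equation}

\emph{Step 2: the endpoints.} By the definition of $\Pi$, we have $\mu q=\Pi u$ and $\nu Q=(\Pi-I)u$. At $z_0$ we have $q=Q=0$ and $p,P\to0$. At $b_l$ we have $p\to-\mu^\top e_l$ and $P\to-\nu^\top e_l$. Since $u=-e_i$ at $a_i$, these facts and \eqref{eq:fit} give
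\begin{equation}\label{eq:ends}
\Gamma_0=\Pi+o(1),\qquad\Gamma_k=\Pi-I+o(1).
\end{equation}

\emph{Step 3: only the diagonal moves.} By Theorem~\ref{thm:char}, Equation~\eqref{eq:cocycle} and \eqref{eq:fit}, on $Z_\varepsilon\times Z_\varepsilon$ we have
\[
0\le K_j\le\Delta_{E_j}\le\Delta_{E_k}=\Delta_{F_\varepsilon}+o(1).
\]
By \eqref{eq:limits}, every gain in \eqref{eq:three} is therefore $o(1)$, except for $K_j(a_i,b_i)$, which lies in $[0,1+o(1)]$. Hence
\begin{equation}\label{eq:diag}
\Gamma_j=\Pi-S_j+o(1),\qquad S_j=\operatorname{diag}\big(K_j(a_i,b_i)\big)_{i=1}^{2n}.
\end{equation}

\emph{Step 4: the halfway point.} We have $S_0=0$, and $S_k=I+o(1)$ by \eqref{eq:ends} and \eqref{eq:diag}. By \eqref{eq:cocycle} and $0\le K_{G_j}\le\Delta_{G_j}$, each step raises $\operatorname{tr}S_j$ by at most $2n\varepsilon$. So there is an index $j=j(\varepsilon)$ with $\operatorname{tr}S_j=n+o(1)$. Along a subsequence, $S_j$ converges to $S=\operatorname{diag}(s)$ with $s\in\Sigma$, and $\Gamma_j\to\Pi-S$. Matrices of rank at most $N$ form a closed set, so $\operatorname{rank}(\Pi-S)\le N$. This contradicts \eqref{eq:rank} and proves the first assertion.

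Finally, let $E\in\mathcal H_N$. Its affine lifts have zero gain. Along each of its flows, the finitely many quantities $\Lambda(z(t)-z'(t))$ for the trajectories of $Z_\varepsilon$ are continuous in time. Cutting the flows into short time intervals writes $E$ as a composition in which all the indicated gains are at most $\varepsilon$. So $E$ cannot satisfy \eqref{eq:fit}.
\end{proof}

\begin{remark}[Explicit weights for $n=2$]
One may take the rows $\mu_i=(1,i)$ and $\nu_i=(i^2,i^4)$ for $i=1,\dots,4$. Then \eqref{eq:minors} holds, and $[\mu,\nu]$ is an invertible generalized Vandermonde matrix. For $s\in\Sigma$, at least two $s_i$ are positive and at least two are less than $1$, so the kernel in Lemma~\ref{lem:generic} projects injectively to each factor $\R^2$. A two-dimensional kernel would thus give $(I-S)\mu=S\nu A$ with $A$ invertible. This is impossible, because the rows of $\mu$ have cross-ratio $4/3$ and those of $\nu$ have cross-ratio $32/25$.
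\end{remark}

\begin{remark}[Nature of the obstruction]
The conclusion is stable: no map within $\varepsilon/2$ of $F_\varepsilon$ on $Z_\varepsilon$ is realizable in width $N$. It does not come from the path components of $\mathcal S_n$. Indeed, up to a translation, any $F\in\mathcal S_n$ is joined within $\mathcal S_n$ to $DF(0)$ by the maps $t^{-1}(F(tz)-F(0))$. It is then joined to an affine lift by shrinking the matrices $R$ and $S$ in the proof of Theorem~\ref{thm:char}. What fails is the existence of a path whose \emph{increments} preserve convexity, as the updates of a reservoir must.
\end{remark}

\section{Hamiltonian realizations in one degree of freedom}\label{sec:plane}

It remains to show that the obstruction disappears when $n=1$. We look for intermediate maps whose Jacobian has covered a fraction $\theta$ of the way from the identity to $DF$. The condition that such a matrix field be a Jacobian turns out to be an elliptic equation for $\theta$, and its maximum principle gives the required monotonicity in time.

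\subsection{Reduction to a scalar equation}

Let $F\in\mathcal S_1$ be strict. In the proof of Theorem~\ref{thm:char} we then have $R,S>0$, so the four entries $F_{ij}$ of $DF$ are nonzero and share one sign. Since $-\mathrm{id}$ is an affine lift, we may assume that they are positive everywhere. Define smooth functions $h_*$ and $r,b,c>0$ by
\[
e^{2h_*}=\frac{F_{11}}{F_{22}},\qquad \cosh r=\sqrt{F_{11}F_{22}},\qquad
b=\frac{re^{-h_*}F_{12}}{\sinh r},\qquad c=\frac{re^{h_*}F_{21}}{\sinh r}.
\]
Put $J=\left(\begin{smallmatrix}0&b\\c&0\end{smallmatrix}\right)$ and $T(h)=\operatorname{diag}(e^h,e^{-h})$. Since $\det DF=1$, we have $bc=r^2$, and therefore
\[
\exp(\theta J)=\cosh(r\theta)\,I+\frac{\sinh(r\theta)}{r}\,J,\qquad DF=T(h_*)\exp(J).
\]

Let $\Omega$ be an open disc centred at $0$. Given a smooth function $\theta$ on $\overline\Omega$, we seek $h$ and $E$ with
\begin{equation}\label{eq:ansatz}
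DE=T(h)\exp(\theta J).
\end{equation}
Define $1$-forms by $(\alpha,\beta)^\top=\exp(\theta J)(dq,dp)^\top$, so that $\alpha\wedge\beta=\omega:=dq\wedge dp$. Let $X,Y$ be the dual frame, and write $d\alpha=A\omega$ and $d\beta=B\omega$. Then
\begin{equation}\label{eq:gauge}
d(e^h\alpha)=e^h(A-Yh)\,\omega,\qquad d(e^{-h}\beta)=e^{-h}(B-Xh)\,\omega.
\end{equation}
Both forms $e^h\alpha$ and $e^{-h}\beta$ are closed exactly when $dh=\gamma:=B\alpha+A\beta$. Hence \eqref{eq:ansatz} is solvable if and only if $\mathcal R[\theta]=0$, where
\begin{equation}\label{eq:curv}
d\gamma=\mathcal R[\theta]\,\omega,\qquad\mathcal R[\theta]=XA-YB+2AB.
\end{equation}
Up to sign, $d\gamma$ is the curvature of the Lagrangian $2$-web defined by $\alpha$ and $\beta$ \cite{Tab93}. The constants $\theta=0$ and $\theta=1$ are solutions, corresponding to the identity and to $F$.

Since $\partial_\theta\alpha=b\beta$ and $\partial_\theta\beta=c\alpha$, we have $A=b\,X\theta+A_0(z,\theta)$ and $B=-c\,Y\theta+B_0(z,\theta)$ for smooth $A_0,B_0$. The components of $X$ and $Y$ are smooth functions of $(z,\theta)$. Thus
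\begin{equation}\label{eq:elliptic}
\mathcal R[\theta]=\operatorname{div}\big(a(z,\theta)\nabla\theta\big)+g(z,\theta,\nabla\theta),\qquad a=b\,XX^\top+c\,YY^\top\succ0,
\end{equation}
where $g$ is a polynomial of degree at most two in $\nabla\theta$, with coefficients smooth in $(z,\theta)$.

We also need the linearization at a solution $\theta$, with corresponding $h$ and $E=(x,y)$. By \eqref{eq:gauge}, multiplying a coframe by $T(h)$ changes $\gamma$ to $\gamma-dh$, and so leaves $d\gamma$ unchanged. After this multiplication, the coframe of $\theta+s\varphi$ is
\[
dx+s\,be^{2h}\varphi\,dy+O(s^2),\qquad dy+s\,ce^{-2h}\varphi\,dx+O(s^2).
\]
Applying \eqref{eq:curv} to this coframe gives, in the local coordinates $(x,y)$,
\begin{equation}\label{eq:linear}
\mathcal R'[\theta]\varphi=\partial_x^2\big(be^{2h}\varphi\big)+\partial_y^2\big(ce^{-2h}\varphi\big).
\end{equation}

\subsection{A monotone family of solutions}

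\begin{lemma}[Adjoint maximum principle]\label{lem:max}
Let $(x,y):\overline\Omega\to\R^2$ be a smooth immersion, let $\rho_1,\rho_2$ be smooth and positive on $\overline\Omega$, and set $\mathcal M\varphi=\partial_x^2(\rho_1\varphi)+\partial_y^2(\rho_2\varphi)$. If $\varphi\in C^2(\overline\Omega)$ satisfies $\mathcal M\varphi=0$ and $\varphi\ge0$ on $\partial\Omega$, then $\varphi\ge0$. Consequently, the Dirichlet problem for $\mathcal M$ is uniquely solvable in each H\"older space $C^{k,\lambda}(\overline\Omega)$ with $k\ge2$ and $0<\lambda<1$.
\end{lemma}

\begin{proof}
Given a smooth $f\ge0$, solve $\rho_1U_{xx}+\rho_2U_{yy}=-f$ with $U=0$ on $\partial\Omega$. This elliptic operator has no zeroth-order term, so $U$ exists and is nonnegative \cite[Chapters 3 and 6]{GT01}. Work in the metric $dx^2+dy^2$, with outer unit normal $\mathbf n$. On the boundary, $\nabla U=-|\nabla U|\,\mathbf n$. Green's formula gives
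\[
\int_\Omega f\varphi=\int_{\partial\Omega}\varphi\,|\nabla U|\,(\rho_1\mathbf n_x^2+\rho_2\mathbf n_y^2)\ge0.
\]
Since $f$ is arbitrary, $\varphi\ge0$. Applying this to $\pm\varphi$ gives uniqueness for the Dirichlet problem, and the Fredholm alternative gives existence.
\end{proof}

We use the a priori estimate of Ladyzhenskaya and Ural'tseva \cite[Chapter 4]{LU68}; see also \cite[Chapters 13--15]{GT01}. For an equation of the form \eqref{eq:elliptic} on a disc, it states that the solutions $\theta\in C^2(\overline\Omega)$ with $|\theta|\le1$ and constant boundary values are uniformly bounded in $C^{1,\lambda}(\overline\Omega)$, for some $\lambda>0$. By the Schauder estimates, they are then uniformly bounded in every $C^k(\overline\Omega)$.

\begin{proposition}\label{prop:family}
There is a smooth family $\theta_t$, $t\in[0,1]$, of solutions of $\mathcal R[\theta]=0$ on $\overline\Omega$ with $\theta_0\equiv0$, $\theta_1\equiv1$ and $\partial_t\theta_t\ge0$.
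\end{proposition}

\begin{proof}
Consider the Dirichlet problems
\[
\mathcal R[\theta_t]=0\ \text{ in }\Omega,\qquad\theta_t=t\ \text{ on }\partial\Omega.
\]
By \eqref{eq:linear} and Lemma~\ref{lem:max}, the implicit function theorem applies at every smooth solution, in every $C^{k,\lambda}$. So each solution lies on a locally unique curve of solutions, smooth in $(t,z)$. Start from $\theta_1\equiv1$ and decrease $t$.

\emph{Bounds.} The derivative $\partial_t\theta_t$ solves the linearized equation with boundary value $1$. By Lemma~\ref{lem:max} it is nonnegative, so $\theta_t\le1$. We claim that $\theta_t>0$ as long as $t>0$. Otherwise, by continuity, some $\theta_t$ with $t>0$ has minimum $0$, attained in the interior. Since $\mathcal R[0]=0$, we have $g(z,0,0)=0$, so $\theta_t$ solves a homogeneous linear elliptic equation with bounded coefficients. The strong maximum principle for nonnegative solutions gives $\theta_t\equiv0$, contradicting the boundary value.

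\emph{Continuation.} Suppose that the curve exists on $(t_0,1]$ with $t_0\ge0$. By the a priori estimate, $\theta_t$ converges smoothly along some sequence $t\downarrow t_0$ to a solution. By local uniqueness, the curve through this limit agrees with ours, and so extends it past $t_0$. Hence the curve exists on $[0,1]$.

\emph{The endpoint.} It remains to show that $\theta_0\equiv0$. Let $E=(x,y)$ solve \eqref{eq:ansatz} for $\theta_0$. Then $y_p>0$, so $(q,y)$ is an immersion, and
\[
\frac{x_p}{y_p}=be^{2h}\,\frac{\tanh(r\theta_0)}{r}=\rho_1\theta_0,\qquad
\frac{y_q}{y_p}=c\,\frac{\tanh(r\theta_0)}{r}=\rho_2\theta_0,
\]
with $\rho_1,\rho_2$ smooth and positive. Since $E$ preserves area, $p\,dq+x\,dy$ is closed, and locally equals $d\Psi(q,y)$. In the coordinates $(q,y)$ we have $\Psi_{yy}=\rho_1\theta_0$ and $\Psi_{qq}=-\rho_2\theta_0$. Therefore
\[
\partial_q^2(\rho_1\theta_0)+\partial_y^2(\rho_2\theta_0)=0.
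\]
As $\theta_0$ vanishes on $\partial\Omega$, Lemma~\ref{lem:max} gives $\theta_0\equiv0$.
\end{proof}

\subsection{The realization theorem}

\begin{theorem}[Planar realization]\label{thm:plane}
Let $F\in\mathcal S_1$ be strict and let $\mathcal C\subset\R^2$ be compact. Then $F$ or $-F$ coincides on $\mathcal C$ with the time-one map of an admissible Hamiltonian on $T^*\R$.
\end{theorem}

\begin{proof}
As above, assume that $DF$ has positive entries. Order $\R^2$ coordinatewise, and write $[z,z']$ for the rectangle with corners $z\le z'$. Then $F$ preserves order. Choose a rectangle $[z_-,z_+]$ with $\mathcal C$ in its interior. Choose a closed square $D$ whose interior contains the compact set $F^{-1}([F(z_-),F(z_+)])$, and hence contains $[z_-,z_+]$. Finally, choose the disc $\Omega\supset D$.

Let $\theta_t$ be given by Proposition~\ref{prop:family}. Solve \eqref{eq:ansatz} with $h_t(0)=t\,h_*(0)$ and $E_t(0)=t\,F(0)$. This gives a smooth family $E_t:\overline\Omega\to\R^2$ with $E_0=\mathrm{id}$ and $E_1=F$. The matrix $DE_t$ has nonnegative entries, positive diagonal and determinant one. By the Gale--Nikaid\^o theorem \cite{GN65}, a map of a rectangle whose Jacobian has positive principal minors is injective. So $E_t$ is injective on $D$, and we write $E_t^{-1}$ for the inverse of this restriction.

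\emph{Step 1: the rectangle $B_t=[E_t(z_-),E_t(z_+)]$ lies in $E_t(\operatorname{int}D)$.} Fix $t$, put $z_s=z_-+s(z_+-z_-)$, and consider the set of $s\in[0,1]$ with $[E_t(z_-),E_t(z_s)]\subset E_t(D)$. This set is closed and contains $0$. The Jacobian of $F\circ E_t^{-1}$ is
\[
T(h_*)\exp((1-\theta_t)J)\,T(-h_t),
\]
which has nonnegative entries. For $s$ in the set, $F\circ E_t^{-1}$ therefore preserves order on $[E_t(z_-),E_t(z_s)]$, and maps this rectangle into $[F(z_-),F(z_+)]$. By the choice of $D$, the rectangle lies in the open set $E_t(\operatorname{int}D)$. So the set of such $s$ is also open, and it contains $1$.

\emph{Step 2: the Hamiltonian on $B_t$.} The velocity field $(\partial_tE_t)\circ E_t^{-1}$ has Jacobian
\[
(\partial_tDE_t)(DE_t)^{-1}=
\begin{pmatrix}\partial_th_t&be^{2h_t}\,\partial_t\theta_t\\ ce^{-2h_t}\,\partial_t\theta_t&-\partial_th_t\end{pmatrix}.
\]
The trace vanishes, so on $B_t$ the field equals $(\partial_pH_t,-\partial_qH_t)$ for a function $H_t$. Normalized by $H_t(E_t(z_-))=0$, it is smooth in $(t,z)$. The off-diagonal entries are nonnegative, so $H_t$ is convex in $p$ and concave in $q$ on $B_t$.

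\emph{Step 3: extension to the plane.} Let $\bar q$ and $\bar p$ be the increasing affine rescalings of $q$ and $p$, smooth in $t$, that turn $B_t$ into $[-1,1]^2$. Since $DE_t$ is nonnegative with positive diagonal, $E_t(\mathcal C)$ lies in the interior of $B_t$. By compactness, it lies in $\{|\bar q|,|\bar p|<r_1\}$ for some $r_1<1$ and all $t$.

Fix $r_2\in(r_1,1)$. Let $\zeta\ge0$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-r_2,r_2]$. Let $\varrho$ be smooth and convex, with $\varrho=0$ on $[-r_1,r_1]$ and $\varrho''=1$ outside $(-r_2,r_2)$. For a constant $C>0$, set
\[
\tilde H_t=\zeta(\bar q)\zeta(\bar p)H_t+C\big(\varrho(\bar p)-\varrho(\bar q)\big).
\]
Where $|\bar q|<r_2$, both terms have nonpositive second derivative in $q$. Where $|\bar q|\ge r_2$, the second derivative of the second term dominates once $C$ is large. So $\tilde H_t$ is concave in $q$, and in the same way it is convex in $p$. Its Hessian is bounded, so it is admissible. It equals $H_t$ near $E_t(\mathcal C)$, so its flow coincides with $E_t$ on $\mathcal C$.
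\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:plane} together give the result announced in the introduction.

\begin{theorem}[Main theorem]
For every $n\ge1$,
\[
2n-\sqrt{2n-1}\le N_*(n)\le2n,
\]
and $N_*(1)=1$. In particular, $\mathcal H_n$ is dense in $\mathcal S_n$, for uniform convergence on compact sets, if and only if $n=1$.
\end{theorem}

\begin{proof}
The bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper}. Since strict maps are dense, Theorem~\ref{thm:plane} gives $N_*(1)=1$. The inequality $2n-\sqrt{2n-1}>n$ is equivalent to $(n-1)^2>0$.
\end{proof}

\subsection{Comparison with compositions of shears}

One might hope to repair the normal form of \cite{FTA25} by adding its Legendre dual and allowing compositions. Let $\mathcal N_n$ be the semigroup generated by the affine lifts and the shears
\[
(q,p)\mapsto(q,p+\nabla\chi(q)),\qquad(q,p)\mapsto(q+\nabla\chi(p),p),
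\]
with $\chi$ smooth and convex. It contains every linear element of $\mathcal S_n$. For nonlinear maps it is too small, even in the plane.

\begin{proposition}
For every $n\ge1$, the semigroup $\mathcal N_n$ is not dense in $\mathcal S_n$.
\end{proposition}

\begin{proof}
For $n\ge2$ this follows from $\mathcal N_n\subset\mathcal H_n$. For $n=1$, follow the four points
\[
z_1=(0,-\pi),\qquad z_2=(0,0),\qquad z_3=(1,0),\qquad z_4=(2,-\pi),
\]
and the quantity $\ell=(p_3-p_2)-(p_4-p_1)$, which is initially zero. The Hamiltonian $\frac12(p^2-q^2)+\cos q\cos p$ is admissible, and its flow has $\dot\ell=\sin1+\sin2-1>0$ at time zero. So its short-time map $F\in\mathcal S_1$ produces a configuration with $\ell>0$, with $p_1<p_2$, and with $z_3,z_4$ incomparable. These conditions are open. Suppose that some $E\in\mathcal N_1$ also produces such a configuration.

Conjugation by $-\mathrm{id}$ preserves each type of generator, so $E$ or $-E$ is a composition of order preserving generators. The condition $p_1<p_2$ excludes the second case. Then $z_1\le z_2\le z_3$ at every stage. The points $z_3,z_4$ are incomparable at every stage, since comparable points stay comparable. Each generator keeps the sign of $q_4-q_3$ or of $p_4-p_3$, so it keeps both. Thus $q_1\le q_2\le q_3<q_4$ throughout.

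A shear of the first kind changes $\ell$ by $\int_{q_2}^{q_3}\chi''-\int_{q_1}^{q_4}\chi''\le0$. A shear of the second kind leaves $\ell$ unchanged, and an order preserving affine lift multiplies it by a positive number. Hence $\ell\le0$ at the end, a contradiction.
\end{proof}

\begin{thebibliography}{ZGUA20}

\bibitem[Ale85]{Ale85} R. Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces. I. \emph{Trans. Amer. Math. Soc.}, 288:661--678, 1985.

\bibitem[BC07]{BC07} M. Belk and R. Connelly. Making contractions continuous: a problem related to the Kneser--Poulsen conjecture. Preprint, 2007.

\bibitem[Ben73]{Ben73} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.}, 17:525--532, 1973.

\bibitem[BM24]{BM24} M. Bansil and A. R. M\'esz\'aros. On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations. arXiv:2403.05412, 2024.

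\bibitem[BN78]{BN78} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[Bou93]{Bou93} P. Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.}, 31:942--959, 1993.

\bibitem[CTZ11]{CTZ11} H. Cheng, S. P. Tan, and Y. Zheng. On continuous expansions of configurations of points in Euclidean space. arXiv:1107.0140, 2011.

\bibitem[FTA25]{FTA25} R. S. Fong, G. Tanaka, and K. Aihara. Symplectic representations of Legendre dynamics. arXiv:2512.19409, 2025.

\bibitem[GN65]{GN65} D. Gale and H. Nikaid\^o. The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.}, 159:81--93, 1965.

\bibitem[GT01]{GT01} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[JZZ+20]{JZZ20} P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks}, 132:166--179, 2020.

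\bibitem[Loe64]{Loe64} C. Loewner. On semigroups in analysis and geometry. \emph{Bull. Amer. Math. Soc.}, 70:1--15, 1964.

\bibitem[LU68]{LU68} O. A. Ladyzhenskaya and N. N. Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.

\bibitem[LW95]{LW95} C. Liverani and M. Wojtkowski. Ergodicity in Hamiltonian systems. \emph{Dynamics Reported}, 4:130--202, 1995. arXiv:math/9210229.

\bibitem[MHR19]{MHR19} S. M\"uller, J. Hofbauer, and G. Regensburger. On the bijectivity of families of exponential/generalized polynomial maps. \emph{SIAM J. Appl. Algebra Geom.}, 3:412--438, 2019.

\bibitem[Min62]{Min62} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Mos86]{Mos86} J. Moser. Monotone twist mappings and the calculus of variations. \emph{Ergodic Theory Dynam. Systems}, 6:401--413, 1986.

\bibitem[Nes04]{Nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

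\bibitem[Roc70a]{Roc70a} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Roc70b]{Roc70b} R. T. Rockafellar. Generalized Hamiltonian equations for convex problems of Lagrange. \emph{Pacific J. Math.}, 33:411--427, 1970.

\bibitem[RW00]{RW00} R. T. Rockafellar and P. R. Wolenski. Convexity in Hamilton--Jacobi theory I: Dynamics and duality. \emph{SIAM J. Control Optim.}, 39:1323--1350, 2000.

\bibitem[Sha82]{Sha82} A. Shapiro. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika}, 47:187--199, 1982.

\bibitem[Tab93]{Tab93} S. Tabachnikov. Geometry of Lagrangian and Legendrian 2-web. \emph{Differential Geom. Appl.}, 3:265--284, 1993.

\bibitem[War26]{War26} X. Warin. Saddle networks: Structure-preserving architectures for convex-concave functions. arXiv:2605.28894, 2026.

\bibitem[Woj85]{Woj85} M. Wojtkowski. Invariant families of cones and Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems}, 5:145--161, 1985.

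\bibitem[ZGUA20]{ZGUA20} H. Zhang, X. Gao, J. Unterman, and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}
\end{document}
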